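# Why Does LeJEPA Learn a World Model? A Proof by One Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder can keep a Gaussian distribution intact while distorting its coordinates beyond recognition. Klindt, LeCun and Balestriero showed that alignment removes this freedom: for Ornstein–Uhlenbeck positive pairs, the best-aligned Gaussian-preserving maps are exactly the orthogonal ones. Their proof expands the encoder in Hermite polynomials. We prove the same theorem, for every measurable encoder, dimension and correlation, using only the Gaussian density, Fubini's theorem and $\log t\le t-1$. The excess alignment loss is a multiple of a Kullback–Leibler divergence. When it vanishes, the encoder preserves inner products, and one integration shows that it is linear. For completeness, we also prove the converse for reversible worlds, including the diffusions for which it was originally established.

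## 1 Introduction

LeJEPA [1] asks two things of a representation: related inputs should have nearby embeddings, and the embeddings should be standard Gaussian. Klindt, LeCun and Balestriero [2, Thm. 1] proved that, in a Gaussian world, these requirements determine the latent variables up to an orthogonal map. Their proof diagonalizes the transition operator. It needs the orthogonality and completeness of the Hermite polynomials, their generating function, Mehler's formula and Parseval's identity. *Is the spectrum needed to single out the orthogonal maps?*

It is not. *Substitute the encoder into the density of a positive pair.* Because the encoder preserves the Gaussian, the result is again a probability density. Its divergence from the true density is, up to a constant factor, the excess alignment loss.

**Contributions.** We give a half-page proof of the identifiability theorem of [2], with its hypotheses and conclusions unchanged (Thm. 1; App. A is the complete proof and can be read alone). It uses no basis, series, derivative or approximation argument. Two supplements, neither needed for Thm. 1, treat the converse (App. B) and the variant with merely whitened embeddings (App. C).

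## 2 Related Work

**Spectral Proofs.** Besides the Hermite proof, [2, App. E] gives a Dirichlet-energy argument, restricted to diffeomorphisms and infinitesimal noise. Nicollier et al. [3] extend the spectral method to manifolds. The inequality behind the Hermite proof is the maximal correlation theorem of Gebelein and Lancaster [4, 5], which can also be reached through the Efron–Stein decomposition [6]. Quoting that theorem with its equality case would only relocate the work, and our proof of Thm. 1 does not pass through it.

**Information-Theoretic Arguments.** In [2, App. A.1], a data-processing argument is offered as motivation and then set aside: the embedded pair need not be jointly Gaussian, and nonlinear maps might tie with linear ones. Our proof can be read as a repair of that heuristic. Senge [7, Sec. 10.37.6] reports a mutual-information lower bound on alignment for overcomplete Gaussian embeddings. At matching dimensions it reads $(1-\rho^2)N$, which is below the sharp value $2(1-\rho)N$.

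**Identifiability by Matching Densities.** The closest method is that of Zimmermann et al. [8]. For latents on a sphere, they identify the limiting contrastive loss with a cross-entropy, show that its minimizers preserve inner products, and deduce linearity for differentiable encoders. We owe this outline to them. Mikulasch and Zenke [9] likewise derive affine identifiability from a distribution-matching objective. Our observation is that, under LeJEPA's constraint, the plain alignment loss is already such a cross-entropy, with a normalizer that does not depend on the encoder. The last step then needs only integration, so measurability suffices. We know of no earlier proof of Thm. 1 along these lines.

## 3 The World and the Learner

### 3.1 The World

Fix $N\ge1$ and $\rho\in(0,1)$, and write $\gamma=\mathcal N(0,I_N)$. In the *Gaussian world*, a positive pair is
$$z\sim\gamma,\qquad z'=\rho z+\sqrt{1-\rho^2}\,\eta,\qquad \eta\sim\gamma\ \text{ independent of } z. \tag{1}$$
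Thus $z'\sim\gamma$ and $\mathbb E[z\cdot z']=\rho N$.

### 3.2 The Learner

Let $h:\mathbb R^N\to\mathbb R^N$ be the observation map followed by the encoder. The learner minimizes
$$\mathcal L(h)=\mathbb E\|h(z')-h(z)\|^2\qquad\text{subject to}\qquad h(z)\sim\gamma .$$
We assume that $h$ is measurable, but not that it is continuous or injective. Neither the loss nor the constraint sees null sets, so maps are identified when they agree almost everywhere (a.e.).

## 4 Likelihood Analysis of the World

**The Pair Density.** Relative to two independent Gaussians, a positive pair has density
$$k(x,y)=\exp\big(\beta\,x\cdot y-a(x)-a(y)\big),\qquad \beta=\frac{\rho}{1-\rho^2}>0, \tag{2}$$
where $a$ is a quadratic function (App. A, Step 1).

**The Two Objectives.** Each part of the exponent matches one part of LeJEPA. Alignment rewards the inner product $x\cdot y$. The other terms involve one view at a time, so the Gaussian constraint fixes their averages.

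## 5 Theory

### 5.1 Forward Direction: Alignment Is a Likelihood

> **Theorem 1 (Linear Identifiability; [2, Thm. 1]).** In the Gaussian world, every measurable $h:\mathbb R^N\to\mathbb R^N$ with $h(z)\sim\gamma$ satisfies $\mathcal L(h)\ge2(1-\rho)N$. Equality holds exactly when $h(z)=Qz$ almost surely for some $Q\in O(N)$. In that case $h(z')\mid h(z)\sim\mathcal N(\rho h(z),(1-\rho^2)I_N)$.

**Proof Sketch.** The ratio $R=k(h(z),h(z'))/k(z,z')$ has mean one, and (2) gives
$$\mathcal L(h)-2(1-\rho)N=\frac2\beta\,\mathbb E[R-1-\log R]\ \ge\ 0. \tag{3}$$
Equality forces $R=1$, and hence $h(x)\cdot h(y)=x\cdot y$. Multiplying by $h(y)$ and integrating over $y$ shows that $h$ is linear. (Full proof in App. A.)

**Interpretation.** The expectation in (3) is the Kullback–Leibler divergence between the laws with densities $k(x,y)$ and $k(h(x),h(y))$. Every admissible encoder therefore proposes a model of the positive pairs, and minimizing the alignment loss is maximum likelihood among these models. The joint law of the two embeddings is never needed.

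### 5.2 Converse Direction: Reversibility Forces the Gaussian

The converse in [2, Thm. 2] is worded for all stationary additive-noise worlds with independent coordinates, and is proved there for diffusions with constant coefficient and positive density. Some restriction is necessary. If $z$ is a fair sign and $z'=z$, the only centered whitened maps are $\pm z$, yet $z$ is not Gaussian. We cover the diffusion setting and a discrete-time one.

> **Theorem 2 (Gaussian Uniqueness).** Let the pairs $(z_i,z_i')$, $1\le i\le N$, be independent, and let each have the same law as $(z_i',z_i)$. Suppose each pair is of one of the following types.
>
> **(a) Diffusion.** $z_i$ has a positive $C^1$ density $p$ on $\mathbb R$. The transition operator is $e^{\tau\mathcal D}$, where $\tau>0$, $\mathcal D$ is self-adjoint on $L^2(p)$, and $\mathcal Du=K(pu')'/p$ for $u\in C_c^\infty$, with $K>0$ constant.
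>
> **(b) Additive noise.** $z_i'=m_i(z_i)+\eta_i$ with $\eta_i$ independent of $z_i$, and $0<|\mathrm{Corr}(z_i,z_i')|<1$.
>
> If an affine map minimizes $\mathcal L$ subject to $\mathrm{Cov}(h(z))=I_N$, then $z$ is Gaussian.

**Proof Sketch.** Optimality makes the regression of $z_i'$ on $z_i$ linear. This determines the density in case (a) and the characteristic function in case (b). (Full proof in App. B.)

## 6 Limitations

**Is Gaussian output needed?** The likelihood argument uses the full hypothesis $h(z)\sim\gamma$ of Thm. 1. As remarked in [2], the conclusion also holds under whitening alone, and App. C proves this by a separate argument.

**What is not simplified?** Our claim of a simpler proof concerns Thm. 1. The diffusion case of the converse was already short, and we keep its idea. We do not reprove the approximation and planning results [2, Thms. 3 and 4].

## 7 Discussion

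The proof uses little about the Gaussian. Replace $\gamma$ by any centered law $\mu$ with identity covariance. Suppose the pair has both marginals $\mu$ and a density of the form (2) relative to $\mu\otimes\mu$, for some $\beta>0$ and $a\in L^1(\mu)$. Steps 2 and 3 of App. A, with $\mathbb E[z\cdot z']$ in place of $\rho N$, show that the best-aligned $\mu$-preserving maps are the orthogonal ones. This includes the spherical world of [8], after rescaling. The guarantees for contrastive learning and for LeJEPA thus have a common source: the two views interact only through their inner product.

## Appendix A: Proof of Theorem 1 (Forward Direction)

**Step 1: The pair density.** Divide the density of $z'$ given $z=x$ by the standard Gaussian density. This gives the density of $(z,z')$ relative to $\gamma\otimes\gamma$:
$$k(x,y)=(1-\rho^2)^{-N/2}\exp\Big(\frac{\|y\|^2}{2}-\frac{\|y-\rho x\|^2}{2(1-\rho^2)}\Big)=\exp\big(\beta\,x\cdot y-a(x)-a(y)\big),$$
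where $\beta=\frac{\rho}{1-\rho^2}$ and $a(x)=\frac{\beta\rho}{2}\|x\|^2+\frac N4\log(1-\rho^2)$.

**Step 2: The lower bound.** Let $R=k(h(z),h(z'))/k(z,z')$. Since $h$ preserves $\gamma$,
$$\mathbb E R=\iint k(h(x),h(y))\,d\gamma(x)\,d\gamma(y)=\iint k(x,y)\,d\gamma(x)\,d\gamma(y)=1 .$$
Each of $z,z',h(z),h(z')$ has law $\gamma$. So $\log R$ is integrable, and its four $a$-terms cancel in expectation:
$$\mathbb E\log R=\beta\big(\mathbb E[h(z)\cdot h(z')]-\rho N\big).$$
As $\mathcal L(h)=2N-2\,\mathbb E[h(z)\cdot h(z')]$, we obtain
$$\mathcal L(h)-2(1-\rho)N=\frac2\beta\,\mathbb E[R-1-\log R].$$
For $t>0$ we have $t-1-\log t\ge0$, with equality only at $t=1$. Hence $\mathcal L(h)\ge2(1-\rho)N$, with equality exactly when $R=1$ almost surely.

**Step 3: Equality forces an orthogonal map.** Suppose $R=1$ almost surely, and put $b=a\circ h-a$. Because $k>0$, taking logarithms gives
$$\beta\big(h(x)\cdot h(y)-x\cdot y\big)=b(x)+b(y)\qquad\text{for }\gamma\otimes\gamma\text{-a.e. }(x,y).$$
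The functions $h(y)$, $y$ and $b(y)$ all have mean zero under $\gamma$. Integrating over $y$ therefore gives $b(x)=0$ a.e., so
$$h(x)\cdot h(y)=x\cdot y\qquad\text{a.e.}$$
Multiply by the vector $h(y)$ and integrate over $y$ again. Since $\int hh^\top d\gamma=I_N$,
$$h(x)=Qx\quad\text{a.e.},\qquad\text{where } Q=\int h(y)\,y^\top d\gamma(y).$$
Finally, $QQ^\top=\mathrm{Cov}(h(z))=I_N$.

**Step 4: Attainment and the transition.** If $h(z)=Qz$ with $Q\in O(N)$, then $\mathcal L(h)=\mathbb E\|z'-z\|^2=2(1-\rho)N$. By (1), $h(z')=\rho h(z)+\sqrt{1-\rho^2}\,Q\eta$, and $Q\eta\sim\gamma$ is independent of $h(z)$. This is the stated conditional law. ∎

## Appendix B: Proof of Theorem 2 (Gaussian Uniqueness)

Step 2 is the score computation of [2, App. B] in weak form. Step 3 proves the first-order case of Weiss's theorem on reversible autoregressions [10].

**Step 1: The regression is linear.** The affine minimizer is whitened, so its matrix is invertible and each $z_i$ has finite positive variance. Shift and rescale the coordinates so that $z$ is centered and white; this preserves (a) and (b). The minimizer's matrix is now orthogonal, so the identity is a minimizer too.

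Fix $i$. By independence, replacing the $i$-th output by any centered unit-variance $u(z_i)$ preserves whitening. Hence $\iota(x)=x$ maximizes $\langle u,Tu\rangle$ among such $u$, where $Tu(x)=\mathbb E[u(z_i')\mid z_i=x]$. The operator $T$ is bounded, preserves centered functions, and is self-adjoint by the symmetry of the pair. A maximizer of its Rayleigh quotient is an eigenvector, so
$$T\iota=\lambda\iota,\qquad\lambda=\mathrm{Corr}(z_i,z_i').$$

**Step 2: Diffusions.** The function $s\mapsto e^{\tau s}$ is injective, so the spectral theorem gives $\mathcal D\iota=-\kappa\iota$ for some real $\kappa$. For $u\in C_c^\infty$, self-adjointness and two integrations by parts give
$$-\kappa\int x\,u\,p\,dx=K\int x\,(pu')'\,dx=K\int p'u\,dx .$$
Thus $Kp'=-\kappa xp$, and $p\propto e^{-\kappa x^2/(2K)}$. Integrability forces $\kappa>0$.

**Step 3: Additive noise.** Step 1 gives $m_i(z_i)+\mathbb E\eta_i=\lambda z_i$, so $z_i'=\lambda z_i+\xi$ with $\xi$ independent of $z_i$. By symmetry, also $\mathbb E[z_i\mid z_i']=\lambda z_i'$. Let $\phi$ and $\psi$ be the characteristic functions of $z_i$ and $\xi$. Computing each of $\mathbb E[e^{\mathrm itz_i'}]$ and $\mathbb E[\mathrm iz_ie^{\mathrm itz_i'}]$ in two ways yields
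$$\phi(\lambda t)\,\psi(t)=\phi(t),\qquad \phi'(\lambda t)\,\psi(t)=\lambda\phi'(t).$$
Let $J$ be the largest symmetric open interval on which $\phi\ne0$. On $J$, the function $r=\phi'/\phi$ satisfies $r(\lambda t)=\lambda r(t)$, with $r(0)=0$ and $r'(0)=-1$. For nonzero $t\in J$,
$$\frac{r(t)}t=\frac{r(\lambda^nt)}{\lambda^nt}\longrightarrow-1\qquad(n\to\infty).$$
So $\phi(t)=e^{-t^2/2}$ on $J$. By continuity, $\phi$ cannot vanish at a finite endpoint of $J$, and hence $J=\mathbb R$.

In both cases $z_i$ is Gaussian. By independence, so is $z$. ∎

## Appendix C: Whitened Embeddings via Reflections

> **Proposition 3.** Theorem 1 remains true if $h(z)\sim\gamma$ is weakened to $\mathbb Eh(z)=0$ and $\mathrm{Cov}(h(z))=I_N$.

This is the Gebelein–Lancaster inequality [4, 5] with its equality case. The proof below combines two classical devices, the ground-state substitution and symmetrization with an independent copy. For a pair $(X,X')$ distributed as in (1), in any dimension, and a square-integrable scalar function $G$, set
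$$q(G)=\rho\,\mathbb E[G(X)^2]-\mathbb E[G(X)G(X')].$$

**Step 1: Functions odd in one coordinate.** Let $G$ be odd in $x_j$, and write $G=x_jF$ with $F$ even in $x_j$. Put $S=X_jX_j'$ and $W=S\tanh(\beta S)$, so that $W>0$ almost surely.

By (2), $W$ is the conditional mean of $S$ given everything except the sign of $X_j'$. Since $F(X)F(X')$ does not depend on that sign,
$$\mathbb E[G(X)G(X')]=\mathbb E[WF(X)F(X')].$$
Also $\mathbb E[W\mid X]=\mathbb E[S\mid X]=\rho X_j^2$. Together with the symmetry of the pair, this gives
$$\rho\,\mathbb E[G(X)^2]=\mathbb E[WF(X)^2]=\mathbb E[WF(X')^2].$$
Therefore
$$q(G)=\tfrac12\,\mathbb E\big[W\,(F(X)-F(X'))^2\big]\ge0.$$
As $k>0$, equality forces $F$ to be constant a.e., so that $G$ is a multiple of $x_j$.

**Step 2: Centered functions.** Let $(w,w')$ be an independent copy of $(z,z')$. Put $u=(z-w)/\sqrt2$ and $v=(z+w)/\sqrt2$, and define $u',v'$ likewise. Then $X=(u,v)$ and $X'=(u',v')$ follow (1) in dimension $2N$. Define $G(u,v)=h_i(z)-h_i(w)$. Since $h_i$ is centered, $q(G)=2q(h_i)$.

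Write $G=\sum_{A\subseteq\{1,\dots,N\}}G_A$, where $G_A$ is odd in $u_j$ for $j\in A$ and even in $u_j$ for $j\notin A$. We have $G_\emptyset=0$, because $G(-u,v)=-G(u,v)$. Flipping $u_j$ and $u_j'$ together preserves the law of the pair, so all cross terms vanish and $q(G)=\sum_Aq(G_A)$.

Step 1 now gives $q(h_i)\ge0$. At equality each $G_A$ is linear in $u$, so $h_i(z)-h_i(w)=c\cdot(z-w)$ for some vector $c$. Averaging over $w$ gives $h_i(z)=c\cdot z$.

**Step 3: Assembly.** Whitening gives $\mathcal L(h)-2(1-\rho)N=2\sum_iq(h_i)\ge0$. At equality $h(z)=Qz$ with $QQ^\top=I_N$. Step 4 of App. A supplies the remaining claims. ∎
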